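# Minimax-Based Control with State Aggregation: When a Finite Window Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract:** State aggregation hides part of the state. The usual repair is to let the agent act on a window of its last $k$ observations. We determine exactly when this repair works under the minimax criterion, for every finite task and every aggregation. If some window restores optimal behavior, then so does one whose length is polynomial in the numbers of clusters and actions and exponential in the cluster size. The exponential is unavoidable. If no window restores it, we bound the rate at which the error approaches its limit. Whether some window suffices is therefore decidable. The problem is complete for $\mathrm{NEXP}^{\mathrm{NP}}$, and for NEXP when the window also holds past actions.

**Keywords:** reinforcement learning, minimax criterion, state aggregation, finite windows, imperfect information

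## 1. Introduction

Jiang, Wu and Cybenko [1] proved that Heger's Q-hat-learning [2] converges when states are aggregated. They noted that the aggregated problem is non-Markovian, and they left the size of the resulting error open. The standard way to recover what aggregation hides is to use several recent observations as the state, as in window-based Q-learning [3] and frame stacking [4]. This paper asks how much of the error a window can remove and how long the window must be.

Earlier work gives sufficient conditions. For expected cost, short windows are adequate under filter stability [5], observability [6] or decodability of the hidden state [7]. For worst-case objectives, one can fix a window length or a memory abstraction and solve the resulting game [8–10]. Failure at one length, however, does not rule out success at a larger one. To our knowledge, the problem with unrestricted window length was not known to be decidable.

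We give a necessary and sufficient condition and a bound on the window length (Theorem 2), an error bound (Theorem 3), and the exact complexity (Theorem 4). No mixing or observability assumption is made.

The closest results lie outside control. They decide the existence of local rules for sections of block maps [11], homomorphisms from de Bruijn graphs [12], and distributed labeling of paths [13]. Those rules may look ahead, and their input does not depend on their output. A controller has neither advantage. From this line of work we take the idea of treating periodic and non-periodic inputs separately, which goes back to Krieger's marker lemma [14]. We also use Reif's subset construction [15], Černý's pairwise merging argument [16], and Linial's color reduction [17].

## 2. Minimax-based Markov Decision Tasks and Safe Policies

A task has a finite state set $S$, a finite action set $A$, and a nonempty set $I\subseteq S$ of starting states. Action $a$ in state $s$ can lead to any state $s'$ of a nonempty set $N(s,a)$, at a rational cost $c(s,a,s')\in[0,1]$. The discount factor $\gamma\in(0,1)$ is rational, and $H=1/(1-\gamma)$. The minimax optimal values satisfy

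$$Q^*(s,a)=\max_{s'\in N(s,a)}\,[\,c(s,a,s')+\gamma V^*(s')\,],\qquad V^*(s)=\min_a Q^*(s,a).\tag{1}$$

A policy $\pi$ chooses each action from the history. A *$\pi$-path* is an infinite sequence $s_0a_0s_1a_1\ldots$ that starts in $I$, follows $\pi$, and has $s_{t+1}\in N(s_t,a_t)$. Let $c_t$ be its cost at time $t$, and let $U_t=\sum_{j\ge0}\gamma^jc_{t+j}$. The *error* of $\pi$ is

$$E(\pi)=\sup\{\,U_t-V^*(s_t)\ :\ \text{all }\pi\text{-paths, all }t\ge0\,\}.\tag{2}$$

We consider only deterministic policies. Fixing one action from each distribution of a randomized policy can only remove paths.

Suppose each state has a set $G(s)\subseteq A$ of *acceptable* actions. A policy is *safe* if $a_t\in G(s_t)$ at all times on all its paths. The sets $G(s)$ may be arbitrary, but the main case is

$$G(s)=\{a: Q^*(s,a)=V^*(s)\}.\tag{3}$$

Under (3), a safe policy has $c_t+\gamma V^*(s_{t+1})\le V^*(s_t)$ at every step, so $U_t\le V^*(s_t)$. On the other hand, after action $a$ in state $s$, always choosing the maximizing successor in (1) gives a return of at least $Q^*(s,a)$. Hence safe policies have error zero. Unsafe policies have error at least the smallest positive value of $Q^*(s,a)-V^*(s)$.

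One may also use the expected-cost $Q^*$ in (3). Safety then means attaining the fully observed optimum of an ordinary discounted MDP, so Theorem 2 covers that criterion too.

## 3. State Aggregation and Finite Windows

The states are partitioned into clusters $S_x$, indexed by the letters $x$ of an alphabet $\mathcal X$. There are $M$ clusters, each with at most $b$ states. At time $t$ the controller sees only the letter $x_t$ with $s_t\in S_{x_t}$.

A *$k$-window policy* has the form

$$a_t=\pi(x_{t-k+1}\ldots x_t).$$

Until $k$ letters have been seen, its argument is the shorter word $x_0\ldots x_t$. Let $E_k$ be the least error of a $k$-window policy. The sequence $E_k$ is nonincreasing, and we write $E_\infty$ for its limit. By Section 2, $E_\infty=0$ exactly when some window policy is safe under (3).

When $I=S$, the number $E_1$ is a lower bound on the error studied in [1]. Indeed, the limit $\bar V$ of aggregated Q-hat-learning satisfies $c_t+\gamma\bar V(x_{t+1})\le\bar V(x_t)$ along its greedy policy. That policy therefore has error at most $\max_x\max_{s\in S_x}(\bar V(x)-V^*(s))$.

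We say that the clusters *reveal actions* if there is a map $h:\mathcal X\to A$ such that $N(s,a)$ meets $S_x$ only when $a=h(x)$. Windows that also hold past actions reduce to this case: append the previous action to both the state and its letter.

For $B,B'\subseteq S$, write $B\xrightarrow{x}B'$ if some action $a$ satisfies

$$a\in G(s)\ \text{ and }\ N(s,a)\subseteq B'\qquad\text{for all }s\in B\cap S_x.\tag{4}$$

We call $a$ a *witness* for this edge. Every family $\mathcal F$ of subsets of $S$ thus becomes a graph with labeled edges. All edges and walks below stay inside the family. Consider three conditions.

**(C1) Continuation.** $I\in\mathcal F$, and every member has an outgoing $x$-edge for every letter $x$.

**(C2) Meeting.** Place two tokens on any two members. In each round the environment names a letter $x$, and the controller then moves each token along an $x$-edge. The controller can force the tokens to coincide after finitely many rounds.

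**(C3) Periodicity.** For every nonempty word $u$, some member $C$ has a closed walk labeled $u$, and every member has a walk to $C$ labeled by a power of $u$.

The case of unlimited memory is classical [15].

**Theorem 1:** A safe policy that uses the whole observation history exists if and only if some family satisfies (C1). Deciding this is EXPTIME-complete.

## 4. Window Length and Error Analysis

**Theorem 2:** The following statements are equivalent.

(a) Some window policy is safe.

(b) Some family satisfies (C1), (C2) and (C3).

(c) Some $k$-window policy is safe, where $k=200M^2(1+M|A|2^b)^{15}$.

If the clusters reveal actions, (C3) may be omitted from (b).

**Proof:** Clearly (c) implies (a). We show that (a) gives a family as in (b) with at most $1+M|A|2^b$ members. We then show that any such family with $F$ members gives a safe window policy of length at most $200M^2F^{15}$.

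*From a policy to a family.* Let $\pi$ be a safe $k$-window policy. For a nonempty word $w$ of length at most $k$, let $D(w)$ be the set of states that occur on a $\pi$-path at a time when the window is $w$. This set may be empty. Put

$$B(w)=\bigcup_{s\in D(w)}N(s,\pi(w)),\tag{5}$$

and assign the set $I$ to the empty word. Let $\mathcal F$ consist of all these sets. Each $D(w)$ lies in one cluster, so $|\mathcal F|\le1+M|A|2^b$.

Let $w'$ be the last $k$ letters of $wx$, or all of $wx$ if it is shorter. Then $B(w)\cap S_x\subseteq D(w')$, so $\pi(w')$ witnesses $B(w)\xrightarrow{x}B(w')$. This proves (C1). Two tokens following these edges coincide after $k$ letters, which proves (C2). For (C3), take $C=B(w)$ with $w$ the last $k$ letters of $u^k$.

*From a family to a policy.* Let $\mathcal F$ satisfy (C1)–(C3) and have $F$ members. If $F=1$, (C1) gives a safe 1-window policy. So assume $F\ge2$, and put $m=F^3$.

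We construct a walk $I=B_0\xrightarrow{x_0}B_1\xrightarrow{x_1}\cdots$ on-line and play a fixed witness for each edge. By (4) and induction, $s_t\in B_t$ and every action is acceptable. It remains to make the edge chosen at time $t$ depend only on recent letters. We use three facts.

**Fact 1:** There is a *reset procedure* that moves a token on-line along any word $w$ of length $m$, and ends at a member $\rho(w)$ that does not depend on where the token started.

The meeting game is a reachability game with $F^2$ positions, so it can be won within $F^2$ rounds. Place a token on every member. Bring two tokens together while the others move by (C1), treat the two as one from then on, and repeat. All tokens coincide within $(F-1)F^2$ rounds, and they move together until round $m$. A single token carries out its own part of this joint strategy. This proves Fact 1.

A window policy has no clock, so the observations must tell it when to reset. For a two-sided sequence of letters, put $v_t=x_{t-2m+1}\ldots x_t$. Call time $t$ *periodic* if $v_t$ has a period smaller than $m$.

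**Fact 2:** There are an integer $R$ with $m\le R\le65M^2m^5$ and a shift-invariant rule that selects a set $T$ of times, such that:

1. distinct selected times are at least $m$ apart;
2. every non-periodic time is at distance less than $m$ from a selected time;
3. whether $t\in T$ depends only on $x_{t-R},\ldots,x_{t+R}$.

Call two distinct non-periodic times *neighbors* if their distance is less than $m$. Each has fewer than $2m$ neighbors. Neighbors have different words, because $v_t=v_{t+d}$ would give $v_t$ the period $d$.

Choose a prime $p$ with $4Mm^2<p\le8Mm^2$, and identify the letters with distinct elements of $\mathbb F_p$. Read $v_t$ as the coefficients of a polynomial $P_t$ of degree less than $2m$. There are fewer than $4m^2$ points at which $P_t$ agrees with the polynomial of some neighbor. Let $z_t$ be the least other point, and give $t$ the color $(z_t,P_t(z_t))$. Neighbors receive different colors, and each color depends only on letters within distance $3m$.

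Process the $p^2$ colors in a fixed order. Select a non-periodic time if none of its neighbors has already been selected. Properties 1 and 2 follow at once. A chain of dependencies passes through decreasing colors, so property 3 holds with $R=m(p^2+3)$. This proves Fact 2.

**Fact 3:** There is a *periodic rule* that chooses an edge from $B_t$ and $v_t$ at every periodic time $t$. After it has been used at $mF$ consecutive times, the member reached depends only on the last of the words $v_t$.

Call a word *primitive* if it is not a power of a shorter word. From each rotation class of primitive words of length $d<m$, choose a representative $u=u_0\ldots u_{d-1}$. Form a graph on $\mathcal F\times\mathbb Z_d$, with an edge $(B,i)\to(B',i+1)$ whenever $B\xrightarrow{u_i}B'$. By (C1) and (C3), it has a cycle of length $d$ that is reachable from every vertex. This cycle has exactly one vertex for each $i$.

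At each vertex of the cycle, choose the next edge of the cycle. At every other vertex, choose the first edge of a shortest path to the cycle. The chosen edges reach the cycle within $dF$ steps and then stay on it.

At a periodic time, the least period $d$ of $v_t$ determines a unique representative $u$ and a unique $i\in\mathbb Z_d$ with $x_{t-j}=u_{i-j}$ for $0\le j<2m$. The rule takes the edge chosen at $(B_t,i)$.

Suppose that $t$ and $t+1$ are both periodic, with least periods $d$ and $d'$. A word of length at least $d+d'$ with periods $d$ and $d'$ also has period $\gcd(d,d')$ [18]. This applies to the overlap of $v_t$ and $v_{t+1}$, which contains a full period of each. Hence $d=d'$, the representative is unchanged, and $i$ advances by one. Consecutive uses of the rule therefore follow the chosen edges of a single graph. This proves Fact 3.

We now define the walk. Extend the observations to negative times by a fixed letter. A reset starts at time $t\ge0$ exactly when $t-R\in T$. This is determined by $x_{t-2R},\ldots,x_t$. Each reset occupies $m$ steps, so resets do not overlap. Outside resets, use the periodic rule at periodic times, and a fixed edge supplied by (C1) at other times.

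Put

$$K=R+mF+3m,\qquad k=K+2R+1\le200M^2F^{15}.\tag{6}$$

For $t<k-1$, the window holds the whole history. Let $t\ge k-1$. For each time $\tau\in[t-K,t]$, the window determines $v_\tau$ and whether a reset starts at $\tau$. There are two cases.

*Case 1: a reset starts at some $t_0\in[t-K,t-m]$.* Put $t_1=t_0+m$. Then $B_{t_1}=\rho(x_{t_0}\ldots x_{t_1-1})$, which the window determines.

*Case 2: no reset starts in that interval.* Then $T$ misses $[t-K-R,\,t-m-R]$. By Fact 2, all times in $[t-K-R+m,\,t-R-2m]$ are periodic. Put $t_1=t-R-2m$. The $mF$ times from $t-K+m$ to $t_1-1$ are periodic and lie in no reset. By Fact 3, the window determines $B_{t_1}$.

In both cases, no reset begun before $t_1$ is still running at $t_1$. The walk can therefore be recomputed from $B_{t_1}$ up to the edge chosen at time $t$, using only the window. We have obtained a safe $k$-window policy. Note that (C3) was used only for words of length less than $F^3$.

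*Clusters that reveal actions.* Let $\mathcal F$ satisfy (C1) and (C2), and add to it all subsets of its members. Both conditions persist, since a subset has all the outgoing edges of its superset. We prove (C3) for the enlarged family.

Fix $u$, and draw an arrow from $B$ to $B'$ when a walk labeled $u$ leads from $B$ to $B'$. Fact 1 used only (C1) and (C2). It shows that all members have walks labeled $u^m$ to one common member. The arrow graph therefore has a unique terminal strongly connected component $\mathcal C$, reachable from every member. It suffices to find a loop in $\mathcal C$. The empty set has a loop, so assume $\emptyset\notin\mathcal C$.

Consider a walk along $uuu\ldots$ from a member of $\mathcal C$. Suppose one of its edges $B\xrightarrow{x}B'$ has a witness $a\ne h(x')$, where $x'$ is the next letter. The walk could instead move to $\bigcup_{s\in B\cap S_x}N(s,a)$, which misses $S_{x'}$, and from there to $\emptyset$. This would put $\emptyset$ in $\mathcal C$. Hence all witnesses on such walks are dictated by $u$.

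Let $\Phi(B)$ be the set of states reached from $B$ after observing $u$ and taking these actions. The map $\Phi$ preserves unions. A member $B\in\mathcal C$ has a walk labeled $u$ by (C1), and the exact successor sets along that walk belong to $\mathcal F$. So the arrows from $B$ lead precisely to the members containing $\Phi(B)$. In particular, $\Phi$ maps $\mathcal C$ into itself.

Take a cycle of $\Phi$ in $\mathcal C$, and let $C$ be the union of its sets. Then $\Phi(C)=C$. The common endpoint of the walks labeled $u^m$ contains $\Phi^m(C)=C$, so $C\in\mathcal F$. Every set on the cycle has an arrow to $C$. Thus $C\in\mathcal C$, and $C$ has a loop. **Q.E.D.**

The same construction gives an error bound when no window is perfect.

**Theorem 3:** For every task, every aggregation and every integer $L\ge1$,

$$E_k\le E_\infty+\frac{H^2}{L}\qquad\text{whenever}\quad k\ge200M^2\bigl(1+M|A|(L+2)^b\bigr)^{15}.\tag{7}$$

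In particular, $E_k-E_\infty=O(k^{-1/(15b)})$ for each task, and $E_\infty$ can be computed to any prescribed accuracy.

**Proof:** Fix $\nu>E_\infty$. Form a new task with states $(s,\beta)$, where the *budget* $\beta$ lies in $\{0,H/L,2H/L,\ldots,H\}$. The letter of $(s,\beta)$ is that of $s$, and the starting set is $I\times\{H\}$. Write $\hat\beta=\min\{\beta,V^*(s)+\nu\}$.

An action $a$ is acceptable if $c(s,a,s')\le\hat\beta$ for all $s'\in N(s,a)$. Its successors are all $(s',\beta')$ with $s'\in N(s,a)$ and

$$\beta'\ge\min\{H,\ (\hat\beta-c(s,a,s'))/\gamma\}.\tag{8}$$

The two tasks have the same window policies.

Suppose $E(\pi)\le\nu$. On every $\pi$-path of the new task, $U_0\le\beta_0$. If $U_t\le\beta_t$, then $U_t\le\hat\beta_t$, and (8) gives $U_{t+1}\le\beta_{t+1}$. Hence $c_t\le U_t\le\hat\beta_t$ at all times on all paths, so $\pi$ is safe.

Conversely, suppose $\pi$ is safe. Lift any path of the original task by always taking the least budget allowed in (8). Then

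$$c_t+\gamma\hat\beta_{t+1}\le\hat\beta_t+H/L.$$

Summing with discount gives $U_t\le\hat\beta_t+H^2/L$. Thus $E(\pi)\le\nu+H^2/L$.

Since $\nu>E_\infty$, the new task has a safe window policy. Consider its family (5). Lowering a budget only enlarges the successor set in (8). So $B(w)$ is determined by an action, a cluster, and the least budget, if any, that $D(w)$ attaches to each original state of that cluster. The family therefore has at most $1+M|A|(L+2)^b$ members.

By (6), the new task has a safe policy with the window length in (7). Letting $\nu$ decrease to $E_\infty$ proves (7). Finally, each $E_k$ is computable. There are finitely many $k$-window policies, and each is evaluated by a finite discounted maximization problem on the reachable state-window pairs. **Q.E.D.**

## 5. Complexity Analysis

The class $\mathrm{NEXP}^{\mathrm{NP}}$ consists of the problems decided in exponential time by a machine that first makes existential choices and then universal choices.

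**Theorem 4:** For every fixed $\gamma$, deciding whether $E_\infty=0$ is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. If the window also holds past actions, the problem is NEXP-complete. Both lower bounds hold for tasks in which $V^*\equiv0$ and $E_\infty$ is either $0$ or at least $1$.

**Proof:** *Membership.* Compute the sets (3), for example by enumerating stationary strategies. Guess a family $\mathcal F$ and check (C1) and (C2). Then universally choose a word of length less than $|\mathcal F|^3$ and check (C3) for it. All of this takes exponential time, and the proof of Theorem 2 shows that these words suffice. When the window holds actions, the universal step is unnecessary.

*From safety to costs.* It is enough to prove hardness for the existence of a safe window policy. To see this, take two indistinguishable copies of a task. For each copy, add an action that is acceptable throughout that copy and nowhere in the other, and that leaves the state unchanged. No safe policy can use these actions, but every state now has an acceptable action. Charge $0$ for acceptable actions and $1$ for the others. Then $V^*\equiv0$, and every unsafe policy has error at least $1$.

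*Hardness for observation windows.* Let $J=2^\ell\ge2$, and consider Boolean variables $f_1,\ldots,f_J$ and $g_1,\ldots,g_J$. A given circuit recognizes a collection $\mathcal T$ of *terms*, each a consistent set of at most three literals. The question is whether

$$\exists f\ \forall g:\ \text{all literals of some term in }\mathcal T\text{ are true}.\tag{9}$$

This is $\mathrm{NEXP}^{\mathrm{NP}}$-hard by the succinct form of the Cook–Levin reduction (see [19]). The assignment $f$ holds the existential choices, and $g$ holds the universal choices and the gate values of the computation. A term states that a gate is wrong or that the output is accepting.

We first build a labeled graph of exponential size. Its letters are the $g$-literals and the *queries* $?j$ for $1\le j\le J$. A vertex is a triple $(x,\kappa,D)$, consisting of a letter, a color in $\{0,1,2\}$, and a consistent set of at most three literals. The initial vertex is $y_0=(?1,0,\emptyset)$. There is an edge labeled $x'$ from $(x,\kappa,D)$ to $(x',\kappa',D')$ when the following rules hold.

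- **(R1)** Every $g$-literal in $D'$ belongs to $D\cup\{x'\}$ and is not the negation of $x'$.
- **(R2)** If $x'=\,?j$, then $D'$ contains a literal of $f_j$ whose negation is not in $D$.
- **(R3)** If $x,x'$ are literals of $g_j,g_{j+1}$ respectively, then $\kappa'=\kappa$.
- **(R4)** If $x,x'$ are literals of $g_J,g_1$ respectively, we call the step a *wrap*. At a wrap, $\kappa'\ne\kappa$ unless $D\in\mathcal T$.

The environment supplies arbitrary letters, and the controller must follow a walk with those labels. Formally, this is the task with states $(y,x)$, of which only $x$ is observed, and with $I=\{y_0\}\times\mathcal X$. Action $y'$ is acceptable when there is an $x$-edge from $y$ to $y'$, and its successors are $\{y'\}\times\mathcal X$. We claim that a safe window policy exists exactly when (9) holds.

Suppose a $k$-window policy is safe. Define $f_j$ by the literal of $f_j$ in the vertex chosen on the window $(?j)^k$. If any reachable vertex contains a literal of $f_j$, then by (R2) that literal persists under $k$ further queries $?j$. So all $f$-literals in reachable vertices are true.

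Given $g$, present its true literals in the order $1,\ldots,J$, and repeat this *pass* forever. After one pass, (R1) ensures that all stored $g$-literals are true. The chosen vertices eventually have period $J$. By (R3), the color then does not change at a wrap. By (R4), the stored set is a term, and all its literals are true. Thus (9) holds.

Conversely, let $f$ satisfy (9). Take the family of sets $\{y\}\times\mathcal X$, where $y$ ranges over the vertices whose $f$-literals are true. A *plain move* stores the true literal of $f_j$ on the query $?j$, and stores nothing otherwise. A plain move is always available with some color, so (C1) holds.

After one plain move, two tokens differ only in color. Within $J$ more steps there is a step to which (R3) does not apply. Both tokens can then take a color different from both present colors. This proves (C2).

For (C3), we give a walk of period $|u|$ along $uuu\ldots$ that can be joined from every member. Call a step of the cyclic word $u$ *free* if it is neither a wrap nor subject to (R3). If no step is free, then $u$ is a rotation of $r\ge1$ complete passes. There are three cases.

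- Some step is free. Use plain moves, take color $0$ at free steps, and add $1$ modulo $3$ at wraps. After a free step, the walk is independent of its start and has period $|u|$.
- No step is free and $r\ge2$. Use plain moves, and color the $r$ passes so that cyclically consecutive passes differ. With three colors, any start can join this walk within two wraps.
- No step is free and $r=1$. Then $u$ specifies an assignment $g$, and (9) supplies a true term. Collect its literals during one pass and keep them forever. Take color $0$ from the next wrap on.

Theorem 2 now proves the claim.

It remains to compress the task to polynomial size. Encode vertices and letters by $O(\ell)$ bits, letting every string of the chosen length denote some letter. Write the edge relation as $\exists z\,\Psi(y,x,y',z)$, where $\Psi$ is a 3-CNF formula of polynomial size.

In each round of the new task, the environment shows the bits of $x$ one at a time. The controller then writes the bits of $y'$ and $z$ one at a time. One clause of $\Psi$ is chosen secretly at the start and never changes. The state records this clause, the position in the round, the bit being shown, and the values of the clause's variables seen so far. It also records the at most three bits of $y'$ that the clause will need in the next round. The cluster shows only the position and the shown bit. The last action of a round is acceptable when it leaves the clause true, and all other actions are acceptable.

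Every clause remains possible at all times. A policy is therefore safe exactly when $\Psi$ holds in every round. A $k$-window policy for the graph determines $y$, $y'$ and a suitable $z$ from the last $k+1$ letters, so it gives a window policy for the new task. Conversely, a window policy for the new task gives one for the graph, by fixing one encoding of each letter. This completes the first lower bound.

*Hardness for windows with actions.* We reduce from succinct 3-satisfiability, which is NEXP-hard by the same form of the Cook–Levin reduction. Variables have $\ell$-bit names. A triple $e$ of literals is a clause of the instance exactly when $\exists z\,\Psi(e,z)$, for a given 3-CNF formula $\Psi$.

The environment first shows the bits of a pair $(e,z)$. The state stores one secretly chosen position of this pair, together with its bit. For a secretly chosen $i\le\ell$, it also stores the $i$th bit of each of the three variable names, and it stores the three signs. The controller then has two options.

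1. It names a clause of $\Psi$ as violated. This is acceptable unless the stored bit satisfies that clause. The task then enters a sink where all actions are acceptable.
2. It chooses one literal of $e$. It must then write the name of that literal's variable repeatedly, and the state checks the $i$th bit. After any repetition, the environment may ask for the literal's sign. Only the correct sign is acceptable, and the task then enters the sink.

Clusters show only the phase, the position in it, and the bit being shown. The task has polynomial size.

Given a satisfying assignment, the controller takes option 1 when $\Psi(e,z)$ is false. Otherwise it chooses a true literal, repeats the name by copying its earlier actions, and answers from the assignment. A finite window suffices for this.

Conversely, consider a safe window policy and any $(e,z)$ satisfying $\Psi$. All secret choices remain possible. So the policy must take option 2 and must write the name correctly. After enough repetitions, its window depends only on that name. Its answers therefore define one assignment that makes every chosen literal true, and this assignment satisfies the instance. **Q.E.D.**

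## 6. Examples

In these examples unacceptable actions cost $1$, all other actions cost $0$, and $V^*\equiv0$.

**Meeting can fail.** A bit is shown once. It is then hidden during a corridor whose length the environment chooses, and it must be reported at the end. One bit of memory solves the task, but no window does. Along the corridor, tokens for the two values can meet only at a set containing both values, and from such a set the final question cannot be answered.

**Periodicity can fail.** There are three states, three actions and one cluster. The state is the previous action, and repeating it is unacceptable. From a single starting state, the singletons satisfy (C1) and (C2), since two tokens can both move to a third state. Yet every window policy is eventually constant, so $E_\infty\ge1$. The window fails although the agent never needs to recall an old observation. A window that holds the last action solves the task.

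**Exponential length is necessary.** Take one cluster with the $b=2\ell$ states $(i,\sigma)$, where $1\le i\le\ell$ and $\sigma\in\{0,1\}$. The starting states are those with $\sigma=0$. The actions are $1,\ldots,\ell+1$. Action $j$ is unacceptable at $(i,0)$ for $i<j$, and at $(j,1)$. An action $j\le\ell$ flips $\sigma$ when $i\le j$, and action $\ell+1$ changes nothing.

Under a safe policy, the possible states at time $t<2^\ell$ spell the binary expansion of $t$. The only safe action is the position of the lowest zero bit, and it is $\ell+1$ from time $2^\ell-1$ on. A $k$-window policy is constant from time $k-1$ on. Therefore

$$E_k\ge1\ \text{ for }k<2^{b/2},\qquad E_k=0\ \text{ for }k\ge2^{b/2}.\tag{10}$$

The exponential dependence on $b$ in Theorems 2 and 3 cannot be removed.

These examples also answer the question in [1] as it was posed. The variation of $V^*$ within each cluster is zero, while the error is at least $1$. No bound that vanishes with this variation is possible.

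Table 1 compares the three kinds of controller.

*Table 1: Existence of a controller with zero error*

| Information used | Conditions on the family | Complexity |
|---|---|---|
| Whole history [15] | (C1) | EXPTIME-complete |
| Some window of clusters and actions | (C1), (C2), with actions appended to the letters | NEXP-complete |
| Some window of clusters | (C1), (C2), (C3) | $\mathrm{NEXP}^{\mathrm{NP}}$-complete |

## 7. Conclusions

A finite window undoes the effect of aggregation exactly when the controller can stay safe, bring any two of its possible pasts together, and follow every periodic input with the same period. This characterization bounds the window length, makes the limiting error computable to any accuracy, and determines the complexity of deciding whether that error is zero.

The results describe what window policies can achieve. They do not show that Q-hat-learning, or any efficient learner, finds the best window policy. We have not optimized the exponent $15$, and we do not know whether a fixed task can require a polynomial rate in Theorem 3.
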